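\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}

\title{A sharp threshold for local uniqueness of Nash equilibria in infinite horizon relative consumption-investment games with jump risk and common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the discounted infinite horizon game of \(N\) identical CRRA agents who compare their consumption with the geometric average and hold bounded portfolios exposed to idiosyncratic noise, common noise and jumps. The portfolio bounds are assumed not to bind at the constant equilibria, and we consider equilibria whose consumption rates are bounded above and away from zero. The mean field game has at most one such equilibrium. The \(N\)-agent game has a threshold \(\Lambda_N>0\). If the consumption rate of the constant equilibrium exceeds \(\Lambda_N\), this equilibrium is isolated. If the rate is below \(\Lambda_N\), every nearby payoff vector is attained by an exact open-loop Nash equilibrium. We prove that \(\Lambda_N\sim 2h\ln\ln N/\ln N\), where \(h\) is an explicit entropy rate. Thus the population needed for local uniqueness grows faster than exponentially in the inverse consumption rate. When that rate is below a fixed negative power of \(\ln N\), even the order of magnitude of equilibrium consumption is undetermined.
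\end{abstract}

\section{Introduction and main results}

Let \(W^0,\dots,W^N\) be Brownian motions and \(N^1,\dots,N^N\) Poisson processes of intensity \(\lambda\), all independent, and put \(M^i_t=N^i_t-\lambda t\). Write \(\mathbb G=(\mathcal G_t)\) for the augmented filtration they generate and \(\mathbb F^0=(\mathcal F^0_t)\) for that of \(W^0\). Agent \(i\) places the fraction \(\pi^i\) of her wealth in her own risky asset and consumes at rate \(c^i\) per unit of wealth, so that
\begin{equation}\label{wealth}
\frac{dX^i_t}{X^i_{t-}}=(b\pi^i_t-c^i_t)\,dt+\pi^i_t\bigl(\sigma\,dW^i_t+\sigma_0\,dW^0_t-dM^i_t\bigr),\qquad X^i_0=x_0>0 .
\end{equation}
This is the market of Jiang, Li, Wei and Zheng \cite{JLWZ} with identical agents. As there, portfolios lie in a compact interval \(D=[D_0,1-\epsilon_0]\) with \(\epsilon_0>0\).

\begin{definition}[Admissible controls]
A pair \((\pi^i,c^i)\) is admissible if \(\pi^i\) is \(\mathbb G\)-predictable with values in \(D\), and \(c^i\) is positive, \(\mathbb G\)-progressive and almost surely locally integrable.
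\end{definition}

Given a discount rate \(\beta\in\R\), agent \(i\) maximizes
\begin{equation}\label{payoff}
J_i=\E\int_0^\infty \frac{e^{-\beta t}}{\gamma}\Bigl(c^i_tX^i_t\prod_{j=1}^N(c^j_tX^j_t)^{-\theta/N}\Bigr)^{\gamma}dt .
\end{equation}

\begin{definition}[Regular Nash equilibrium]
An admissible profile is a regular Nash equilibrium if every \(\ln c^i\) is bounded, every \(J_i\) is finite, and no agent gains from any admissible deviation while the control processes of the others stay fixed.
\end{definition}

Equilibria are therefore exact and open-loop, and deviations need not have bounded consumption rates. Controls that agree \(dt\otimes d\mathbb P\)-a.e.\ are identified. Set \(\nu=1-\gamma+\theta\gamma\) and \(\Sigma=\sigma^2+\sigma_0^2\). The next assumption holds throughout.

\begin{assumption}\label{ass}
We have \(N\ge2\), \(b,\sigma,\sigma_0>0\), \(\lambda\ge0\), \(\theta\in(0,1]\) and \(\gamma\in(-\infty,1)\setminus\{0\}\). The equation
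\begin{equation}\label{root}
b+\lambda-\bigl((1-a)\sigma^2+\nu\sigma_0^2\bigr)x-\lambda(1-x)^{a-1}=0
\end{equation}
has a root in the interior of \(D\) for \(a=\gamma\), and for \(a=\gamma(1-\theta/N)\) with any \(N\ge2\). These roots are denoted by \(\pi^*\) and \(\pi_N\).
\end{assumption}

The left side of \eqref{root} is decreasing and equals \(b\) at zero, so the roots are unique and positive. If \(\lambda>0\), the condition on the roots holds whenever \(D_0\le0\) and \(\epsilon_0\) is small.

In the mean field game, a representative agent has wealth \eqref{wealth} with \(i=1\) and uses controls adapted to \((W^0,W^1,N^1)\). The product in \eqref{payoff} is replaced by \((\Gamma_tm_t)^{-\theta}\), where \(\Gamma\) and \(m\) are given \(\mathbb F^0\)-adapted processes.

\begin{definition}[Regular mean field equilibrium]
An admissible pair \((\pi,c)\) with bounded \(\ln c\) is a regular mean field equilibrium (MFE) if it is optimal, with finite payoff, against
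\[
m_t=\exp\E[\ln X_t\mid\mathcal F^0_t],\qquad \Gamma_t=\exp\E[\ln c_t\mid\mathcal F^0_t].
\]
\end{definition}

Games of relative performance built on Merton's problem \cite{Merton} were studied by Espinosa and Touzi \cite{ET} and by Frei and dos Reis \cite{FdR}. Lacker and Zariphopoulou \cite{LZ} found explicit equilibria when each agent trades her own stock, and Lacker and Soret \cite{LS} added consumption. Jump risk was included by Bo, Wang and Yu \cite{BWY}. Jiang et al.\ \cite{JLWZ} treat jumps together with consumption: they compute a deterministic MFE and build approximate Nash equilibria from it. For mean field games without jumps and with deterministic coefficients, Fu \cite{Fu} and Fu and Horst \cite{FH} proved uniqueness in bounded and BMO classes. All these works have a finite horizon. Choi and Jeon \cite{CJ} study an infinite horizon model with adjustment costs. When all risk is common and traded, they show that finite and mean field equilibria coincide within a regularity class.

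Such results describe a large market only if its Nash equilibria resemble the MFE. For a fixed horizon, general theorems show that open-loop equilibria accumulate at mean field equilibria \cite{Fischer,Lacker}. With ergodic payoffs and strategies that punish observed deviations, Cardaliaguet and Rainer \cite{CR} found many other limits; see also \cite{Erg} for the ergodic convergence problem. These results do not say how many agents are needed at a given discount rate.

We answer this question for local uniqueness. Although nobody reacts to deviations, the \(N\)-agent game has a feature of repeated games with imperfect monitoring \cite{APS,FLM,Sannikov}. If the continuation value of one agent is correlated with her stock, she changes her portfolio. This costs her nothing to first order, but it has a first order effect on the others. Among patient agents these effects can sustain each other forever.

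To state the results, put
\begin{equation}\label{rmf}
\begin{aligned}
r(x)={}&\gamma(1-\theta)\Bigl((b+\lambda)x-\frac{\Sigma x^2}2\Bigr)+\frac{\gamma^2x^2}2\bigl(\sigma^2+(1-\theta)^2\sigma_0^2\bigr)\\
&+\lambda\bigl((1-x)^\gamma-1-\theta\gamma\ln(1-x)\bigr).
\end{aligned}
\end{equation}
Let \(r_N\) be the \(N\)-agent analogue of \(r(\pi^*)\), namely the value of \eqref{ri} below when all portfolios equal \(\pi_N\). Define
\[
c^*=\frac{\beta-r(\pi^*)}{\nu},\qquad c_N=\frac{\beta-r_N}{\nu},\qquad v(c)=\frac{x_0^{\gamma(1-\theta)}}{\gamma}\,c^{-\nu}.
\]
Then \(\pi_N-\pi^*\) and \(c_N-c^*\) are \(O(1/N)\), uniformly in \(\beta\). Lowering the discount rate lowers both \(c^*\) and \(c_N\).

\begin{thm}\label{thmMF}
If \(c^*>0\), the constant pair \((\pi^*,c^*)\) is the only regular MFE, and its payoff is \(v(c^*)\). If \(c^*\le0\), there is no regular MFE.
\end{thm}

\begin{thm}\label{thmN}
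For each \(N\ge2\) there is a number \(\Lambda_N\in(0,\infty)\), independent of \(\beta\) and given by \eqref{Lambda}, with the following properties. Suppose that \(c_N>0\). Then the profile in which everyone plays \((\pi_N,c_N)\) is a regular Nash equilibrium with payoffs \(v(c_N)\).
\begin{enumerate}
\item[(i)] If \(c_N>\Lambda_N\), there is \(\delta>0\) such that no other regular Nash equilibrium satisfies \(|c^i_t-c_N|\le\delta\) for all \(i\) and \(t\).
\item[(ii)] If \(c_N<\Lambda_N\) and \(0\le\mu<\Lambda_N-c_N\), there are \(\delta,C>0\) such that, for every \(y\in[-\delta,\delta]^N\), some regular Nash equilibrium satisfies
\[
J_i=(1+y_i)\,v(c_N),\qquad |c^i_t-c_N|\le C|y|_\infty e^{-\mu t}\qquad\text{for all } i,t .
\]
\end{enumerate}
\end{thm}

In case (ii), some equilibria are better for every agent than the constant one, and some are worse for every agent. This case occurs for some \(\beta\), however small \(\theta>0\) is. Our main result identifies the size of the threshold.

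\begin{thm}\label{thmA}
As \(N\to\infty\),
\[
\Lambda_N=(2h+o(1))\frac{\ln\ln N}{\ln N},
\]
where
\[
h=\frac12(\gamma\sigma\pi^*)^2+\lambda\bigl(\gamma(1-\pi^*)^\gamma\ln(1-\pi^*)-(1-\pi^*)^\gamma+1\bigr)>0 .
\]
\end{thm}

Weighting the probability by an agent's utility gives her Brownian motion the drift \(\gamma\sigma\pi^*\) and multiplies her jump intensity by \((1-\pi^*)^\gamma\). The constant \(h\) is the relative entropy of this change per unit time. By Theorems \ref{thmN} and \ref{thmA}, as \(c^*\downarrow0\), the population size beyond which the constant equilibrium is isolated satisfies
\[
\ln N\sim\frac{2h}{c^*}\ln\frac1{c^*}.
\]
For still more patient agents, the discrepancy with the mean field game is no longer small.

\begin{thm}\label{thmL}
There is \(\delta>0\), independent of \(N\) and \(\beta\), such that the following holds. If \(|c_N|\le\delta(\ln N)^{-20}\), then for every \(\zeta\in(0,\delta(\ln N)^{-20}]\) there is a regular Nash equilibrium with
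\[
J_i=v(\zeta),\qquad |\ln(c^i_t/\zeta)|\le(\ln N)^{-10}\qquad\text{for all } i,t .
\]
\end{thm}

For example, let \(\beta\) vary with \(N\) so that \(c^*>0\) and \(c^*(\ln N)^{20}\to0\). For any \(l>0\) and all large \(N\), there are then exact equilibria with \(c^i_t/c^*\to l\) uniformly, whose payoffs are \(l^{-\nu}\) times the payoff of the unique regular MFE.

The same exponent shows that the finite horizon game of \cite{JLWZ} is exponentially sensitive to its data. In that game \(\beta=0\), the integral \eqref{payoff} stops at \(T\), and agent \(i\) also receives \(\gamma^{-1}\varepsilon_i\bigl(X^i_T\prod_j(X^j_T)^{-\theta/N}\bigr)^\gamma\).

\begin{cor}\label{corT}
Suppose that \(r_N>0\), and fix \(\varepsilon>0\) and \(0\le\mu<\Lambda_N\). The game with horizon \(T\) and weights \(\varepsilon_i=\varepsilon\) has a deterministic Nash equilibrium, with common payoff \(v_T\). There are \(\delta,C>0\), independent of \(T\), with this property: for each \(y\in[-\delta,\delta]^N\) there are \(\mathcal G_T\)-measurable weights with \(|\varepsilon_i-\varepsilon|\le Ce^{-\mu T}\) for which some Nash equilibrium has payoffs \((1+y_i)v_T\).
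\end{cor}

The condition \(r_N>0\) holds for \(\gamma\in(0,1)\) and large \(N\), because \(-r(\pi^*)\) is the constant \(\rho\) that is shown to be negative in \cite[Section 2]{JLWZ}.

\begin{rmk}
Theorem \ref{thmN}(i) is local and does not exclude distant equilibria. We do not decide the case \(c_N=\Lambda_N\), and the exponent \(20\) in Theorem \ref{thmL} is not optimized.
\end{rmk}

The number \(\Lambda_N\) is the growth rate of the first moment of a linear stochastic flow. A criterion of this kind for bounded solutions of linear rational expectations models with switching is due to Barth\'elemy and Marx \cite{BM}. Our construction combines the self-generation idea of \cite{APS}, the iteration of Graves \cite{Graves}, and estimates for small solutions of quadratic backward equations in the manner of Tevzadze \cite{Tevzadze}. Theorem \ref{thmA} rests on two explicit Lyapunov functions with matching growth rates.

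Section 2 derives the equilibrium conditions and proves Theorem \ref{thmMF}. Section 3 linearizes the \(N\)-player game and defines \(\Lambda_N\). Section 4 proves Theorem \ref{thmN} and Corollary \ref{corT}. Section 5 proves Theorems \ref{thmA} and \ref{thmL}.

\section{Equilibrium conditions and the mean field equilibrium}

For \(s\in\R^N\), write \(\bar s=N^{-1}\sum_is_i\) and let \(|s|_q\) be the \(\ell^q\) norm. The unit vectors are \(e_i\), and \(\one=\sum_ie_i\). Logarithms and exponentials of vectors act on each coordinate. If \(\lambda=0\), all jump terms are omitted. Put
\[
\kappa=\theta\gamma/N,\qquad a=\gamma-\kappa,\qquad p=\gamma I-\kappa\one\one^\top,\qquad A=I-p .
\]
The eigenvalues of \(A\) are \(\nu>0\) on \(\one\) and \(1-\gamma>0\) on \(\one^\perp\). For a profile \((\pi,c)\), define
\[
H^i_t=e^{-\beta t}\prod_j(X^j_t)^{p_{ij}},\qquad \varphi_t=\exp(-A\ln c_t).
\]
Then \(\gamma J_i=\E\int_0^\infty c^i\varphi^iH^i\,dt\), and It\^o's formula gives
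\begin{equation}\label{dH}
\begin{aligned}
\frac{dH^i}{H^i_-}={}&\bigl(r^i(\pi)-\beta-(pc)_i\bigr)dt+\sigma_0(p\pi)_i\,dW^0\\
&+\sum_{j=1}^N\Bigl[\sigma p_{ij}\pi^j\,dW^j+\bigl((1-\pi^j)^{p_{ij}}-1\bigr)dM^j\Bigr],
\end{aligned}
\end{equation}
where
\begin{equation}\label{ri}
\begin{aligned}
r^i(\pi)={}&\sum_{j=1}^N\Bigl[p_{ij}\Bigl((b+\lambda)\pi^j-\frac{\Sigma(\pi^j)^2}2\Bigr)+\frac{(\sigma p_{ij}\pi^j)^2}2+\lambda\bigl((1-\pi^j)^{p_{ij}}-1\bigr)\Bigr]\\
&+\frac{\sigma_0^2}2(p\pi)_i^2 .
\end{aligned}
\end{equation}
Consider the system
\begin{equation}\label{bsde}
d\varphi^i=-F_i\,dt+\sum_{j=0}^NZ^{ij}dW^j+\sum_{j=1}^NU^{ij}dM^j,\qquad i=1,\dots,N,
\end{equation}
with driver
\[
\begin{aligned}
F_i={}&\varphi^i\bigl(r^i(\pi)-\beta+(Ac)_i\bigr)+\sigma_0(p\pi)_iZ^{i0}\\
&+\sum_{j=1}^N\Bigl[\sigma p_{ij}\pi^jZ^{ij}+\lambda\bigl((1-\pi^j)^{p_{ij}}-1\bigr)U^{ij}\Bigr].
\end{aligned}
\]
Left limits are understood in all coefficients. By \eqref{dH} and martingale representation, \eqref{bsde} says exactly that \(\varphi^iH^i+\int c^i\varphi^iH^idt\) is a local martingale.

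With \(\alpha_0=(1-a)\sigma^2+(1-\gamma)\sigma_0^2\), we have \(\partial F_i/\partial\pi^i=a\varphi^iG_i\), where
\[
G_i=b+\lambda-\alpha_0\pi^i-\theta\gamma\sigma_0^2\bar\pi+\frac{\sigma Z^{ii}+\sigma_0Z^{i0}}{\varphi^i}-\lambda\Bigl(1+\frac{U^{ii}}{\varphi^i}\Bigr)(1-\pi^i)^{a-1}.
\]
For a positive solution, \(\varphi^i+U^{ii}>0\) a.e., so \(G_i\) is strictly decreasing in \(\pi^i\). Since \(a/\gamma>0\), the unique maximizer of \(F_i/\gamma\) over \(\pi^i\in D\) is characterized by
\begin{equation}\label{foc}
(x-\pi^i)\,G_i\le0\qquad\text{for all }x\in D .
\end{equation}
Mean field versions of the next lemma, without jumps, appear in \cite{Fu,FH}.

\begin{lem}\label{lemchar}
An admissible profile with bounded \(\ln c\) is a regular Nash equilibrium if and only if \(\varphi\) agrees a.e.\ with a c\`adl\`ag solution of \eqref{bsde} for which \eqref{foc} holds a.e.\ for every \(i\). In that case \(J_i=\varphi^i_0H^i_0/\gamma\). On a finite horizon, the same conditions together with \(\varphi^i_T=\varepsilon_i\) are sufficient and give the same payoff formula.
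\end{lem}

\begin{proof}
Fix \(i\) and let \(u=c^i\varphi^iH^i\). Since \(\pi\) and \(c\) are bounded, \(\sup_{t\le T}H^i_t\) is integrable for each \(T\).

\emph{Sufficiency.} The process \(\Theta=\varphi^iH^i\exp(\int c^idt)\) is a martingale, and
\[
\E\int_0^Tu\,dt=\Theta_0-\E\bigl[\Theta_Te^{-\int_0^Tc^idt}\bigr].
\]
As \(c^i\) is bounded away from zero, \(\gamma J_i=\Theta_0\).

Let \((\tilde\pi,\tilde c)\) be a deviation with wealth \(\tilde X\), and put \(\Xi=(\tilde X/X^i)\exp\int(\tilde c-c^i)dt\). Then
\[
\frac{d\Xi}{\Xi_-}=(\tilde\pi-\pi^i)\Bigl[(b+\lambda-\Sigma\pi^i)dt+\sigma\,dW^i+\sigma_0\,dW^0-\frac{dN^i}{1-\pi^i}\Bigr].
\]
Hence \(\Theta\Xi\) has drift \(\Theta\Xi(\tilde\pi-\pi^i)G_i\le0\). With \(Q=\tilde c\tilde X/(c^iX^i)\), we have \(uQ=\Theta\Xi\,\tilde c\,e^{-\int\tilde c\,dt}\). Therefore \(\Theta\Xi e^{-\int\tilde c\,dt}+\int uQ\,dt\) is a nonnegative supermartingale, and
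\[
\E\int_0^\infty uQ\,dt\le\Theta_0=\E\int_0^\infty u\,dt .
\]
The utility flow of the deviation is \(uQ^a/\gamma\). By concavity it is at most \(u/\gamma+(a/\gamma)u(Q-1)\), so the deviation does not gain. On a finite horizon, keep the terms at time \(T\) and apply the same concavity inequality to \(\tilde X_T/X^i_T\).

\emph{Necessity.} Let \(V_t=\E[\int_t^\infty u\,ds\mid\mathcal G_t]\). Replace \(c^i\) by \(c^ie^{\epsilon w}\), where \(w\) is bounded, progressive and zero after a fixed time. This multiplies \(u_t\) by \(\exp\bigl(a\epsilon w_t-a\int_0^tc^i(e^{\epsilon w}-1)ds\bigr)\), whose derivative in \(\epsilon\) is bounded for \(|\epsilon|\le1\). Differentiation at \(\epsilon=0\) and Fubini's theorem give \(\E\int w(u-c^iV)dt=0\). Thus \(\varphi^i=V/H^i\) a.e. Since \(V+\int u\,dt\) is a martingale, \(V/H^i\) solves \eqref{bsde}.

Now keep \(c^i\). Let \(\tilde\pi\) maximize \(F_i/\gamma\) in the \(i\)th portfolio variable up to time \(T\), and let \(\tilde\pi=\pi^i\) afterwards. Denote the resulting quantities by \(\tilde H,\tilde F_i,\tilde J_i\). The ratio \(\tilde H/H^i\) is constant after \(T\). It\^o's formula for \(\varphi^i\tilde H\) and localization therefore give
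\[
\tilde J_i-J_i=\E\int_0^T\tilde H\,\frac{\tilde F_i-F_i}{\gamma}\,dt .
\]
The integrand is nonnegative, so it vanishes a.e. This proves \eqref{foc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmMF}]
Let \((\pi,c)\) be a regular MFE. Then \(\ln m\) is an It\^o process driven by \(W^0\), with bounded drift and volatility \(\sigma_0\E[\pi_t\mid\mathcal F^0_t]\). Put \(H=e^{-\beta t}X^\gamma m^{-\theta\gamma}\) and \(\varphi=c^{\gamma-1}\Gamma^{-\theta\gamma}\). The proof of Lemma \ref{lemchar} treats one agent facing given opponents. It applies here with \(a=\gamma\) and with \(\E[\pi_t\mid\mathcal F^0_t]\) in place of \(\bar\pi\). So \(\varphi\) has a c\`adl\`ag version, \(\varphi H+\int c\varphi H\,dt\) is a martingale, and \eqref{foc} holds.

We claim that \(\varphi_t\) is \(\mathcal F^0_t\)-measurable. Enlarge the initial \(\sigma\)-field by an independent copy \((W',N')\) of \((W^1,N^1)\). The sufficiency argument, started at \(t\), gives
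\begin{equation}\label{cond}
\E_t\int_t^\infty\frac1\gamma\,\tilde c_s^{\,\gamma}\,\Gamma_s^{-\theta\gamma}\,\frac{\tilde H_s}{\tilde H_t}\,ds\le\frac{\varphi_t}{\gamma}
\end{equation}
for every strategy adapted to the enlarged filtration, with equality for \((\pi,c)\). Here \(\E_t\) is conditional expectation in that filtration. Regard \((\pi,c)\) as a function of the noises. Substitute \((W',N')\) for \((W^1,N^1)\) on \([0,t]\), and keep \(W^0\) and all later increments. For the resulting strategy, the left side of \eqref{cond} equals \(\varphi'_t/\gamma\), where \(\varphi'_t\) is a conditionally independent copy of \(\varphi_t\) given \(\mathcal F^0_t\). The two variables are ordered and have the same law, so they are equal. This proves the claim.

It follows that \(c\) is \(\mathbb F^0\)-adapted, so \(\Gamma=c\) and \(\varphi=c^{-\nu}\). The covariations of \(\varphi\) with \(W^1\) and \(N^1\) vanish. Hence \eqref{foc} makes \(\pi\) adapted to \(\mathbb F^0\) as well, and
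\[
d\varphi=-\bigl[\varphi\,(r(\pi)-\beta+\nu c)+\sigma_0\gamma(1-\theta)\pi Z\bigr]dt+Z\,dW^0 .
\]
Comparing \eqref{foc} with \eqref{root} gives \(|\pi-\pi^*|\le C|Z|\). Thus, for a bounded process \(\vartheta\),
\[
d\varphi=-\nu\varphi\,(c-c^*)\,dt+Z\,(dW^0-\vartheta\,dt).
\]
As in \cite{BH}, remove \(\vartheta\) on \([0,T]\) by Girsanov's theorem. If \(c^*\le0\), the drift is at most some constant \(-\delta<0\). Then \(\varphi_0\ge\delta T\) for all \(T\), which is impossible. If \(c^*>0\), the drift equals \(k_t(\varphi_t-(c^*)^{-\nu})\), where \(k\) is bounded and \(k\ge\delta>0\). Then \(|\varphi_t-(c^*)^{-\nu}|\le Ce^{-\delta(T-t)}\) for all \(T\). So \(c=c^*\), \(Z=0\) and \(\pi=\pi^*\). Conversely, these constants satisfy the sufficient conditions, and the payoff is \(v(c^*)\).
\end{proof}

\section{Linearization of the \(N\)-player game}

From now on, constants \(C\) and \(\delta\) do not depend on \(N\) unless they carry that subscript. They may depend on an upper bound for the functions \(\zeta\) and \(k\) introduced below. Define
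\[
\alpha=\alpha_0+\lambda(1-a)(1-\pi_N)^{a-2},\qquad
g=\sigma^2+\lambda(1-\pi_N)^{-\kappa-1}\,\frac{1-(1-\pi_N)^\gamma}{\gamma\pi_N},
\]
\[
w_2=\frac{\theta\gamma^2\pi_Ng}{\alpha},\qquad w_1=w_2\,\frac{\alpha+\kappa\sigma_0^2}{\alpha+\theta\gamma\sigma_0^2},\qquad \hat\lambda=\lambda(1-\pi_N)^{-\kappa},
\]
and
\[
a_1=\sigma\Bigl(\gamma\pi_N-\frac{w_2}N\Bigr),\qquad a_2=(1-\pi_N)^\gamma-1+(1-\pi_N)^{\gamma-1}\frac{w_2}N,
\]
\[
b_0=\sigma_0w_1,\qquad b_1=\sigma w_1,\qquad b_2=-(1-\pi_N)^{\gamma-1}w_1 .
\]
All these numbers converge as \(N\to\infty\). In particular,
\begin{equation}\label{limits}
a_1\to\gamma\sigma\pi^*,\qquad 1+a_2\to(1-\pi^*)^\gamma,\qquad\hat\lambda\to\lambda .
\end{equation}
The mean value theorem gives \(\sigma^2\le g\le\sigma^2+\lambda(1-\pi_N)^{a-2}\). Hence \(\alpha\), \(\alpha+\kappa\sigma_0^2\) and \(\alpha+\theta\gamma\sigma_0^2\) are all at least \((1-a)g\). Moreover,
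\[
a_1=\sigma\gamma\pi_N\frac{\alpha-\kappa g}{\alpha},\qquad
a_1+b_1=\sigma\gamma\pi_N\frac{\alpha+\theta\gamma\sigma_0^2+(N-1)\kappa g}{\alpha+\theta\gamma\sigma_0^2},
\]
and the two numerators are at least \((1-\gamma)g\) and \(\nu g\), respectively. Consequently,
\begin{equation}\label{nondeg}
\min\bigl(|a_1|,\ |a_1+b_1|,\ b_0,\ b_1\bigr)\ge\delta>0 .
\end{equation}

Put
\[
\hat W^0_t=W^0_t-\sigma_0\Bigl(\gamma(1-\theta)\pi_N-\frac{w_2}N\Bigr)t,\qquad \hat W^j_t=W^j_t+\kappa\sigma\pi_Nt,\qquad \hat M^j_t=N^j_t-\hat\lambda t .
\]
On each finite horizon there is an equivalent measure under which these are independent Brownian motions and compensated Poisson processes. We write \(\hE\) for its expectation and \(\hE_t=\hE[\,\cdot\mid\mathcal G_t]\). Only finite horizons occur under \(\hE\).

For a point \(\cY=(Y,Z,U)\), set
\[
|\cY|_i^2=|Y^i|^2+\sum_{j=0}^N|Z^{ij}|^2+\hat\lambda\sum_{j=1}^N|U^{ij}|^2,\qquad [\cY]_i^2=|\cY|_i^2+\frac1N\sum_j|\cY|_j^2 .
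\]
Let \(\mathcal O\) be the set on which \(|Y^i|\le\frac14\) and \(|U^{ij}|\le\frac12\) for all \(i,j\). No bound is placed on \(Z\).

\begin{lem}\label{lemnormal}
Let \(\zeta\) be a positive, bounded, deterministic \(C^1\) function. Write \(\varphi=\zeta^{-\nu}(\one+Y)\), and multiply \(Z\) and \(U\) by \(\zeta^\nu\). On \(\mathcal O\), the conditions \eqref{foc} determine \(\pi\) uniquely as a continuous function of \(\cY\), and \eqref{bsde} becomes
\begin{equation}\label{normal}
-dY=\bigl[\Delta\,(\one+Y)-\zeta Y+L(Z,U)+\cR(\zeta,\cY)\bigr]dt-Z\,d\hat W-U\,d\hat M .
\end{equation}
Here \(\Delta=\nu(\zeta-c_N-\zeta'/\zeta)\) and
\[
L_i(Z,U)=a_1Z^{ii}+\hat\lambda a_2U^{ii}+\frac1N\sum_j\bigl(b_0Z^{j0}+b_1Z^{jj}+\hat\lambda b_2U^{jj}\bigr).
\]
The remainder is also defined for \(\zeta=0\). On \(\mathcal O\) it satisfies \(|\cR_i(\zeta,\cY)|\le C[\cY]_i\) and
\begin{equation}\label{quad}
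|\cR_i(\zeta,\cY)-\cR_i(\zeta,\cY')|\le C\bigl([\cY]_i+[\cY']_i\bigr)[\cY-\cY']_i .
\end{equation}
\end{lem}

\begin{proof}
Call a family \((f_i)\) of functions on \(\mathcal O\) \emph{tame} if \(|f_i(\cY)-f_i(\cY')|\le C[\cY-\cY']_i\), and \(f_i\) minus its first order Taylor polynomial at zero obeys the bound in \eqref{quad}. Since \(N^{-1}\sum_j[\cY]_j^2\le2[\cY]_i^2\), averaging over the index preserves both bounds. If a function \(P\) of a fixed number of variables is Lipschitz, and is \(C^2\) near \(z_0\), then
\begin{equation}\label{taylor}
|P(z)-P(z')-\nabla P(z_0)(z-z')|\le C\bigl(|z-z_0|+|z'-z_0|\bigr)|z-z'| .
\end{equation}
So composition with such functions preserves tameness, provided their bounds are uniform in \(N\).

\emph{Portfolios.} Replace \(\bar\pi\) in \(G_i\) by a parameter \(x\in D\). Then \eqref{foc} has a unique solution
\[
\pi^i=P\bigl(Y^i,\ \sigma Z^{ii}+\sigma_0Z^{i0},\ U^{ii},\ x\bigr).
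\]
The slope of \(G_i\) in \(\pi^i\) is at most \(-\alpha_0\), and \(P\) is an endpoint of \(D\) when its second argument is large in modulus. Hence \(P\) is globally Lipschitz. By the implicit function theorem it is smooth near \((0,0,0,\pi_N)\). Both statements are uniform in \(N\).

If \(\gamma>0\), then \(P\) is nonincreasing in \(x\). If \(\gamma<0\), its Lipschitz constant in \(x\) is at most \(|\theta\gamma|/(1-\gamma)<1\). In both cases \(x-N^{-1}\sum_i\pi^i\) has slope at least \(\delta\) in \(x\), and it has exactly one zero in \(D\). This determines \(\pi\) and gives \(|\pi^i(\cY)-\pi^i(\cY')|\le C[\cY-\cY']_i\). Put
\[
\ell_i=\sigma Z^{ii}+\sigma_0Z^{i0}-\hat\lambda(1-\pi_N)^{\gamma-1}U^{ii}.
\]
By \eqref{taylor}, \(\alpha(\pi^i-\pi_N)+\theta\gamma\sigma_0^2(\bar\pi-\pi_N)-\ell_i\) obeys the bound in \eqref{quad}. Averaging over \(i\) and solving, we find that \((\pi^i)\) is tame, with linear part \((\alpha I+\kappa\sigma_0^2\one\one^\top)^{-1}\ell\).

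\emph{The first term of \(F_i\).} After the change of variables, this term becomes
\[
\Delta\,(1+Y^i)+(1+Y^i)\bigl(r^i(\pi)-r_N+(Ac)_i-\nu\zeta\bigr),\qquad c=\zeta\exp\bigl(-A^{-1}\ln(\one+Y)\bigr).
\]
We have \((As)_i=(1-\gamma)s_i+\theta\gamma\bar s\) and \((A^{-1}s)_i=(s_i-\theta\gamma\bar s/\nu)/(1-\gamma)\). Also, \(r^i(\pi)\) is a smooth function of \((\pi^i,\bar\pi)\) plus an average of smooth functions of the \(\pi^j\), with uniform bounds. So the second summand is tame, and it vanishes at zero.

At \(\pi=\pi_N\one\), equation \eqref{root} gives \(\partial r^i/\partial\pi^i=0\) and \(\partial r^i/\partial\pi^j=\kappa\gamma\pi_Ng\) for \(j\ne i\). Since
\[
\kappa\gamma\pi_Ng\,(\one\one^\top-I)(\alpha I+\kappa\sigma_0^2\one\one^\top)^{-1}=\frac{w_1\one\one^\top-w_2I}{N},
\]
the linear part of the second summand is \(-\zeta Y^i+w_1\bar\ell-w_2\ell_i/N\).

\emph{The other terms of \(F_i\).} They form the scalar product of \((Z^{i\cdot},\hat\lambda^{1/2}U^{i\cdot})\) with a vector depending on \(\pi\). Because \(|p_{ij}|\le C/N\) for \(j\ne i\), this vector is bounded in Euclidean norm and changes by at most \(C[\cY-\cY']_i\). Freezing it at \(\pi_N\one\) thus leaves an error that satisfies both asserted bounds. Add the frozen terms to the linear part found above, and pass from \((W,M)\) to \((\hat W,\hat M)\). The result is \eqref{normal}.
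\end{proof}

The adjoint of \(L\) is the linear equation
\begin{equation}\label{adj}
dS^i=b_0\bar S\,d\hat W^0+(a_1S^i+b_1\bar S)\,d\hat W^i+(a_2S^i_-+b_2\bar S_-)\,d\hat M^i,\qquad S_0=s .
\end{equation}
Its solution \(S_t(s)\) is a square integrable martingale on bounded intervals and is linear in \(s\). Define
\begin{equation}\label{Lambda}
\chi(t)=\max_{|s|_1=1}\hE|S_t(s)|_1,\qquad \Lambda_N=\lim_{t\to\infty}\frac{\ln\chi(t)}t .
\end{equation}
The function \(\chi\) is nondecreasing, and it is submultiplicative by the Markov property. So the limit exists and is finite, and \(\chi(t)\ge e^{\Lambda_Nt}\). With \(d_i=a_1s_i+b_1\bar s\) and \(d_i'=a_2s_i+b_2\bar s\), the generator of \(S\) is
\[
\cL\Phi(s)=\frac{b_0^2\bar s^2}2\,\one^\top\nabla^2\Phi\,\one+\sum_i\Bigl[\frac{d_i^2}2\partial_{ii}\Phi+\hat\lambda\bigl(\Phi(s+d_i'e_i)-\Phi(s)-d_i'\partial_i\Phi\bigr)\Bigr].
\]
When \(\Phi\) is convex, each noise makes a nonnegative contribution to \(\cL\Phi\).

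\begin{lem}\label{lemconvex}
Let \(\Phi\) be a norm that is \(C^2\) on an open set \(O\), with \(\cL\Phi\ge\mu\Phi\) on \(O\) for some \(\mu\ge0\). Suppose either that \(O=\R^N\setminus\{0\}\), or that \(O\) has full Lebesgue measure and \(1+a_2+b_2/N\ne0\). Then \(\hE\Phi(S_t(s))\ge e^{\mu t}\Phi(s)\) for all \(s\) and \(t\).
\end{lem}

\begin{proof}
Let \(\Phi_n\) be mollifications of \(\Phi\). They are convex, so \(\cL\Phi_n\ge0\), and \(\cL\Phi_n\to\cL\Phi\) on \(O\). If \(S_u\in O\cup\{0\}\) a.s.\ for each \(u\), It\^o's formula and Fatou's lemma give
\[
\hE\Phi(S_t)\ge\hE\Phi(S_0)+\mu\int_0^t\hE\Phi(S_u)\,du .
\]
Iteration yields \(\hE\Phi(S_t)\ge e^{\mu t}\hE\Phi(S_0)\), which settles the first case. In the second case, each jump matrix has the nonzero determinant \(1+a_2+b_2/N\), so the linear flow is invertible. Take \(S_0\) independent of the noise and uniform on a ball around \(s\). Then every \(S_u\) has a density. Apply the inequality and shrink the ball.
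\end{proof}

The second part of the next proof is an irreducibility argument of a kind familiar for joint spectral radii; see \cite{Protasov}.

\begin{lem}\label{lemexp}
For every \(N\ge2\) we have \(\Lambda_N>0\). Moreover, there is \(\delta_N>0\) such that \(\hE|S_t(s)|_1\ge\delta_Ne^{\Lambda_Nt}|s|_1\) for all \(s\) and all \(t\ge1\).
\end{lem}

\begin{proof}
Let \(B_is=d_ie_i\). Suppose that a subspace contains some \(s\neq0\) and is invariant under every \(B_i\). By \eqref{nondeg}, some \(d_i\) is nonzero, so the subspace contains \(e_i\). It then contains \(B_je_i=b_1e_j/N\) for all \(j\ne i\). Hence it is \(\R^N\).

In particular, the \(B_i\) have no common eigenvector. So \(\cL|s|_2\), which is continuous on the unit sphere, is positive there. Lemma \ref{lemconvex} gives \(\Lambda_N>0\).

Fix \(s\neq0\), and let \(V\) be the smallest subspace that a.s.\ contains the path of \(S(s)\) on \([0,1]\). If \(z\perp V\), then \(z\cdot S=0\) on \([0,1]\). Taking covariations with \(\hat W^i\) gives \(z\cdot B_iS=0\). So the path lies in \(V\cap\bigcap_iB_i^{-1}V\). By minimality \(V\) is invariant, and hence \(V=\R^N\). Since \(S\) is a martingale, \(S_1(s)\) is not carried by any proper subspace.

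Thus \(\hE\,n(S_1(s))>0\) for every nonzero seminorm \(n\). The seminorms with \(\max_{|z|_1=1}n(z)=1\) form a compact set, so they all satisfy \(\hE\,n(S_1(s))\ge\delta'_N|s|_1\). Take \(n(z)=\hE|S_{t-1}(z)|_1/\chi(t-1)\) and use the Markov property. This gives \(\hE|S_t(s)|_1\ge\delta_N'\chi(t-1)|s|_1\), as required.
\end{proof}

\section{Nash equilibria in the \(N\)-player game}

For processes on an interval, extended by zero outside it, set
\[
\|f\|_*=\max_i\sup_t\Bigl\|\hE_t\int_t^{t+1}|f^i_u|\,du\Bigr\|_{L^\infty},\qquad
\|\cY\|=\|Y\|_\infty+\bigl\|(|\cY|_i^2)_i\bigr\|_*^{1/2}.
\]
Here \(\|\cdot\|_\infty\) is the essential supremum over all coordinates and arguments. Consider the linear equation
\begin{equation}\label{lin}
-dY=\bigl[-kY+L(Z,U)+f\bigr]dt-Z\,d\hat W-U\,d\hat M,
\end{equation}
where \(k\ge0\) is bounded, measurable and deterministic. The entries of \(U\) are the possible jumps of \(Y\). Therefore a solution with \(\|Y\|_\infty\le\frac14\) lies in \(\mathcal O\) a.e., and the same is true for a rescaled solution of \eqref{bsde}.

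\begin{lem}\label{lemlin}
Let \(\xi\) be bounded and \(\mathcal G_T\)-measurable, and let \(\|f\|_*<\infty\). Then \eqref{lin} has a unique solution on \([0,T]\) with \(Y_T=\xi\) and \(\|\cY\|<\infty\). It satisfies
\begin{equation}\label{duhamel}
\|Y_t\|_\infty\le e^{-\int_t^Tk}\chi(T-t)\|\xi\|_\infty+C\|f\|_*\sum_{0\le n<T-t}e^{-\int_t^{t+n}k}\chi(n).
\end{equation}
On \([T-\tau,T]\), with \(1\le\tau\le T\), we have \(\|\cY\|\le C\chi(\tau)(\|\xi\|_\infty+\tau\|f\|_*)\). If \(f=0\) and \(S\) solves \eqref{adj} from \(S_t=s\), then
\begin{equation}\label{dual}
s\cdot Y_t=e^{-\int_t^Tk}\,\hE_t[S_T\cdot\xi].
\end{equation}
\end{lem}

\begin{proof}
First take an interval of length \(l\le1\) and a prescribed driver \(f'\). The process \(Y_t=\hE_t[\xi+\int_t^Tf'du]\) is bounded by \(\|\xi\|_\infty+\|f'\|_*\). It\^o's formula for \(|Y^i|^2\) gives
\[
\hE_t\int_t^T\bigl(|Z^{i\cdot}|_2^2+\hat\lambda|U^{i\cdot}|_2^2\bigr)du\le\|\xi\|_\infty^2+2\|Y\|_\infty\|f'\|_* .
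\]
So \(\|\cY\|\le C(\|\xi\|_\infty+\|f'\|_*)\). Since \(\|-kY+L(Z,U)\|_*\le C\sqrt l\,\|\cY\|\), the usual fixed point map is a contraction for small \(l\), uniformly in \(N\). Concatenation gives existence and uniqueness. It also gives, on any interval \([t_0,t_1]\) of length at most one,
\begin{equation}\label{unit}
\|\cY\|\le C\bigl(\|Y_{t_1}\|_\infty+\|f\|_*\bigr).
\end{equation}

By \eqref{adj}, \(\sum_id\langle S^i,Y^i\rangle=S\cdot L(Z,U)\,dt\). For \(f=0\), the process \(e^{-\int k}S\cdot Y\) is therefore a local martingale. It is dominated by a multiple of \(\sup|S|_1\), which proves \eqref{dual}. Taking \(s=e_i\) gives \eqref{duhamel} for \(f=0\).

For general \(f\), use linearity and split \(f\) over the intervals \([t+n,t+n+1)\). By \eqref{unit}, the \(n\)th piece contributes at most \(C\|f\|_*\) at time \(t+n\). From there the homogeneous bound applies, and \eqref{duhamel} follows. The bound on \([T-\tau,T]\) follows from \eqref{duhamel} and \eqref{unit}.
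\end{proof}

When the adjoint flow expands in every direction, we may prescribe the initial value in place of a terminal value.

\begin{lem}\label{lemcon}
Let \(\zeta\ge0\) be bounded, measurable and deterministic. Let \(\mu\ge0\) and \(\Delta\) be constants with \(\mu\Delta=0\), and put \(k=\zeta+\mu\). Suppose that, for some \(\tau\ge1\),
\begin{equation}\label{expand}
\hE|S_\tau(s)|_1\ge2\exp\Bigl(\int_{n\tau}^{(n+1)\tau}k\,dt\Bigr)|s|_1\qquad\text{for all }s\in\R^N,\ n=0,1,\dots
\end{equation}
There are constants \(C\ge1\) and \(\delta>0\), independent of \(\tau\), such that the following holds with \(K=C\tau\chi(\tau)^2\). If \(|y|_\infty+|\Delta|\le\delta K^{-2}\), then \eqref{normal} has a solution on \([0,\infty)\), with values in \(\mathcal O\), such that
\[
Y_0=y,\qquad \|e^{\mu t}\cY\|\le2K(|y|_\infty+|\Delta|).
\]
\end{lem}

\begin{proof}
\emph{Step 1: the linear equation.} We show that for any \(y\), and any \(f\) with \(\|f\|_*<\infty\), equation \eqref{lin} has a solution on \([0,\infty)\) with
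\begin{equation}\label{rightinv}
Y_0=y,\qquad \|\cY\|\le K(|y|_\infty+\|f\|_*).
\end{equation}

Fix a block \([n\tau,(n+1)\tau]\) and first let \(f=0\). Let \(\xi\) range over the functions of the noise increments in the block with \(|\xi|_\infty\le\frac12\). By \eqref{dual} and weak* compactness, the values \(Y_{n\tau}\) form a compact convex subset of \(\R^N\). Its support function is \(\frac12e^{-\int k}\hE|S_\tau(s)|_1\), which is at least \(|s|_1\). So it contains the cube \([-1,1]^N\). Choose a terminal value \(\xi_z\) for each vertex \(z\) of the cube.

A bounded \(\mathcal G_{n\tau}\)-measurable vector \(y'\) can be written as \(|y'|_\infty\sum_z\varpi_zz\), with the measurable convex weights \(\varpi_z=\prod_i\frac12(1+z_iy_i'/|y'|_\infty)\), where \(0/0=0\). Then \(\xi=|y'|_\infty\sum_z\varpi_z\xi_z\) produces \(Y_{n\tau}=y'\), and \(|\xi|_\infty\le\frac12|y'|_\infty\).

Now suppose that \(Y\) has been built up to time \(n\tau\). Let \(Y^f\) solve \eqref{lin} on the next block with terminal value zero. Add to it the homogeneous solution just constructed, with \(y'=Y_{n\tau}-Y^f_{n\tau}\). This continues \(Y\), and by Lemma \ref{lemlin},
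\[
\|Y_{(n+1)\tau}\|_\infty\le\tfrac12\|Y_{n\tau}\|_\infty+C\tau\chi(\tau)\|f\|_* .
\]
So all the values \(Y_{n\tau}\) are bounded by \(|y|_\infty+2C\tau\chi(\tau)\|f\|_*\). Lemma \ref{lemlin}, applied on each block, gives \eqref{rightinv}.

\emph{Step 2: iteration.} After multiplication by \(e^{\mu t}\), equation \eqref{normal} becomes \eqref{lin} with source
\[
\mathcal N(\cY)=\Delta\,(\one+Y)+e^{\mu t}\cR(\zeta,e^{-\mu t}\cY).
\]
Let \(\varrho=2K(|y|_\infty+|\Delta|)\le2\delta/K\). Choose \(\delta\) so small that \(\varrho\le\frac14\). For solutions of \eqref{lin} with norm at most \(\varrho\), the bound \eqref{quad} and the Cauchy--Schwarz inequality give, after decreasing \(\delta\),
\[
\|\mathcal N(\cY)-\mathcal N(\cY')\|_*\le(|\Delta|+C\varrho)\|\cY-\cY'\|\le\frac1{2K}\|\cY-\cY'\| .
\]
Set \(\cY^0=0\), and let \(\cY^1\) be given by Step 1 with data \((y,\mathcal N(0))\). For \(n\ge1\), let \(\cY^{n+1}-\cY^n\) be given by Step 1 with data \((0,\mathcal N(\cY^n)-\mathcal N(\cY^{n-1}))\). By induction, \(\|\cY^{n+1}-\cY^n\|\le2^{-n-1}\varrho\), and \(\cY^{n+1}\) solves \eqref{lin} with source \(\mathcal N(\cY^n)\) and initial value \(y\). The limit, multiplied by \(e^{-\mu t}\), is the required solution.
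\end{proof}

\begin{proof}[Proof of Theorem \ref{thmN}]
Take \(\zeta=c_N\), so that \(\Delta=0\). By Lemmas \ref{lemchar} and \ref{lemnormal}, each solution of \eqref{normal} in \(\mathcal O\) gives a regular Nash equilibrium with
\[
c=c_N\exp\bigl(-A^{-1}\ln(\one+Y)\bigr),\qquad J_i=(1+Y^i_0)\,v(c_N).
\]
The zero solution gives the constant profile. Lemma \ref{lemexp} shows that \(\Lambda_N>0\), and \(\beta\) does not occur in \eqref{adj}.

(i) By the same lemmas, a regular equilibrium with \(c\) uniformly close to \(c_N\one\) gives a solution of \eqref{normal} with \(\|Y\|_\infty\) small. The \(i\)th driver is bounded by \(C[\cY]_i\). Apply It\^o's formula to \(|Y|_2^2\) on unit intervals, localize, and use Young's inequality. This gives \(\|\cY\|\le C_N\|Y\|_\infty\), and then \(\|\cR\|_*\le C_N\|Y\|_\infty^2\) by \eqref{quad}. Now use \eqref{duhamel} with \(k=c_N\) and \(f=\cR\), and let \(T\to\infty\). Since \(c_N>\Lambda_N\), the first term tends to zero and the series converges. Thus \(\|Y\|_\infty\le C_N\|Y\|_\infty^2\), which forces \(Y=0\) when \(\|Y\|_\infty\) is small. Then \(Z\) and \(U\) vanish and \(\pi=\pi_N\one\).

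(ii) Since \(c_N+\mu<\Lambda_N\), Lemma \ref{lemexp} gives \eqref{expand} for large \(\tau\). For every small \(y\), Lemma \ref{lemcon} provides a solution with \(Y_0=y\) and \(|Y_t|_\infty\le2K|y|_\infty e^{-\mu t}\). It has the stated payoffs and consumption rates.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corT}]
Here \(c_N=-r_N/\nu<0\). Let \(\zeta\) solve \(\zeta'=\zeta(\zeta-c_N)\) on \([0,T]\), with \(\zeta(T)=\varepsilon^{-1/\nu}\). Then \(\Delta=0\), and the zero solution of \eqref{normal} gives the deterministic equilibrium \((\pi_N,\zeta)\). Since \(\zeta(t)\le\varepsilon^{-1/\nu}e^{c_N(T-t)}\), both \(\sup\zeta\) and \(\int_0^T\zeta\,dt\) are bounded independently of \(T\).

Extend \eqref{normal} beyond \(T\) by putting \(\zeta=\Delta=0\). By Lemma \ref{lemexp}, condition \eqref{expand} holds for some \(\tau\) independent of \(T\). Lemma \ref{lemcon} gives a solution with \(Y_0=y\) and \(|Y_T|_\infty\le2K|y|_\infty e^{-\mu T}\). Take \(\varepsilon_i=\varepsilon(1+Y^i_T)\) and apply Lemma \ref{lemchar}.
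\end{proof}

\section{The threshold for large populations}

Let \(\epsilon_N=\ln\ln N/\ln N\). For a parameter \(\eta\in[0,\frac12)\) and large \(N\), define \(q\in(1,2)\) and \(\omega\) by
\begin{equation}\label{qomega}
1-\frac1q=2(1-\eta)\epsilon_N,\qquad \omega=N^{1/q-1}=(\ln N)^{-2(1-\eta)} .
\end{equation}
Then \(\omega|s|_1\le|s|_q\le|s|_1\) and \(|s|_2\le|s|_q\). By \eqref{limits}, \(1+a_2+b_2/N>0\) for large \(N\), so the flow \eqref{adj} is invertible.

\begin{lem}\label{lemup}
For large \(N\) and all \(t\ge0\),
\[
\chi(t)\le C(\ln N)^2\exp\bigl((2h+o(1))\epsilon_Nt\bigr),
\]
where \(o(1)\) depends only on \(N\) and the model parameters.
\end{lem}

\begin{proof}
Take \(\eta=0\). In this proof \(|\cdot|\) is the Euclidean norm. Put
\[
x_i=(s_i,\ \bar s,\ s/N)\in\R^{N+2},\qquad m=\bigl(\bar s^2+|s|^2/N^2\bigr)^{1/2},
\]
\[
\Psi_1=\Bigl(\sum_i|x_i|^q\Bigr)^{1/q},\qquad \Psi_0=Nm .
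\]
Note that \(m\le|x_i|\). For any exponent \(q\in[1,2]\) and any \(x\ne0\), concavity of \(u\mapsto u^{q/2}\) gives
\begin{equation}\label{elem}
|x+w|^q\le|x|^q+q|x|^{q-2}x\cdot w+|x|^{q-2}|w|^2 .
\end{equation}
Also, the Hessian of \(|x|^q\) has operator norm at most \(q|x|^{q-2}\).

Along \eqref{adj}, the vector \(x_i\) has coefficient \(a_1x_i+O(m)\) on \(\hat W^i\) and coefficient \(a_2x_i+O(m)\) on \(\hat M^i\). Its coefficient on \(\hat W^0\) is \(O(m)\). The squared norms of all its other coefficients sum to at most \(CN^{-2}\sum_j(d_j^2+d_j'^2)\le Cm^2\). Hence
\[
\cL|x_i|^q\le h_q|x_i|^q+Cm|x_i|^{q-1},\qquad h_q=\frac{q(q-1)}2a_1^2+\hat\lambda\bigl((1+a_2)^q-1-qa_2\bigr).
\]
By \eqref{limits}, \(h_q=(q-1)(h+o(1))=(2h+o(1))\epsilon_N\). H\"older's inequality gives \(\sum_i|x_i|^{q-1}\le N^{1/q}\Psi_1^{q-1}\). Using concavity of \(u\mapsto u^{1/q}\), we obtain
\[
\cL\Psi_1\le\frac1q\Psi_1^{1-q}\sum_i\cL|x_i|^q\le h_q\Psi_1+C\omega\Psi_0 .
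\]

Next, \(\Psi_0=|x|\) with \(x=(N\bar s,s)\). The coefficient of \(x\) on \(\hat W^0\) is \(b_0x+O(|s|)\), and the Hessian of the norm annihilates \(x\). The squared norms of the other coefficients sum to at most \(C|s|^2\). So \eqref{elem} with exponent one gives
\[
\cL\Psi_0\le C|s|^2/\Psi_0\le C|s|\le C\Psi_1 .
\]
Therefore \(\Psi=\Psi_1+\sqrt\omega\,\Psi_0\) satisfies \(\cL\Psi\le(h_q+C\sqrt\omega)\Psi\). It is smooth away from the origin, which \(S\) does not reach from \(s\neq0\). By localization and Fatou's lemma, \(\hE\Psi(S_t(s))\le e^{(h_q+C\sqrt\omega)t}\Psi(s)\). Finally, \(\sqrt\omega=1/\ln N=o(\epsilon_N)\) and \(\omega|s|_1\le\Psi\le C|s|_1\).
\end{proof}

\begin{lem}\label{lemlow}
Let \(0<h'<h\). For all large \(N\), all \(s\) and all \(t\ge0\),
\[
\hE|S_t(s)|_1\ge\tfrac14(\ln N)^{-2}\exp(2h'\epsilon_Nt)\,|s|_1 .
\]
\end{lem}

\begin{proof}
Fix a small \(\eta>0\), and take \(q\) and \(\omega\) from \eqref{qomega}. Below, the small constants \(\delta\) may depend on \(\eta\), while \(C\) and the constants in \(O(\eta)\) do not. Put
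\[
\psi(x,y)=\bigl(|x|^{1+\eta}+|y|^{1+\eta}\bigr)^{1/(1+\eta)},\qquad \Phi_0=\psi(N\bar s,|s|_2),\qquad \Phi_1=\sum_i\psi(s_i,\bar s),
\]
\[
\Phi=|s|_q+\sqrt\omega\,\Phi_0+\eta\omega\,\Phi_1 .
\]
The functions \(\Phi_0\) and \(\Phi_1\) are norms bounded by \(2|s|_1\), so \(\omega|s|_1\le\Phi\le4|s|_1\). We bound \(\cL\Phi\) from below on the open set where \(\bar s\) and all the \(s_i\) are nonzero. There \(\Phi\) is smooth. By convexity we may discard any summand of \(\Phi\) and any noise.

For \(xy\ne0\), the second derivative of \(\psi\) in the direction \((\dot x,\dot y)\) is
\[
\eta|xy|^{\eta-1}\psi^{-1-2\eta}(y\dot x-x\dot y)^2\ \ge\ \eta|y|^{\eta-1}\psi^{-2-\eta}(y\dot x-x\dot y)^2 .
\]
Suppose that the directions produced by the Brownian motions satisfy
\begin{equation}\label{transv}
\sum(y\dot x-x\dot y)^2\ge\delta y^2(x^2+y^2).
\end{equation}
Then their total contribution to the generator is at least \(\delta|y|^{1+\eta}\psi^{-\eta}\).

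By homogeneity, assume \(|s|_q=1\). Put \(z=N|\bar s|\). Then \(|s|_2\le1\) and \(\Phi_1\le2/\omega\), so
\begin{equation}\label{Phisize}
\Phi\le1+2\eta+\sqrt\omega\,(1+z).
\end{equation}

\emph{Case 1: \(\sqrt\omega z\ge\eta\).} We use \(\Phi_1\). For \((x,y)=(s_i,\bar s)\), the quantity \(y\dot x-x\dot y\) equals \(b_0\bar s(\bar s-s_i)\) for \(\hat W^0\), and \(d_i(\bar s-s_i/N)\) for \(\hat W^i\). If \(|s_i-\bar s|\) is at most a sufficiently small fixed multiple of \(|\bar s|\), the second expression gives \eqref{transv}, because \(|a_1+b_1|\ge\delta\). Otherwise the first one does, because \(b_0\ge\delta\). By Jensen's inequality,
\[
\cL\Phi_1\ge\delta\sum_i|\bar s|^{1+\eta}\psi(s_i,\bar s)^{-\eta}\ge\delta z^{1+\eta}\Phi_1^{-\eta}\ge\delta z\,\omega^{\eta/2}.
\]
In this case \eqref{Phisize} gives \(\sqrt\omega z\ge\delta\Phi\). Hence \(\cL\Phi\ge\delta\omega^{(1+\eta)/2}\Phi\).

\emph{Case 2: \(\sqrt\omega z<\eta\) and \(|s|_2\ge\eta\).} We use \(\Phi_0\), with \((x,y)=(N\bar s,|s|_2)\). The function \(|s|_2\) is convex and \(\psi\) increases in \(y>0\). So the second derivative of \(\Phi_0\) in any direction is at least that of \(\psi\) in the induced direction \((\dot x,\dot y)\).

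Here \(N\bar s^2=z^2/N=o(1)\). For \(\hat W^0\), the quantity \(y\dot x-x\dot y\) equals \(b_0x(y-N\bar s^2/y)\), which gives \eqref{transv} when \(|x|\ge y/2\). For \(\hat W^i\) it equals \(d_i(y-xs_i/y)\). When \(|x|<y/2\), the squares of these terms sum to at least
\[
\frac{y^2}4\sum_id_i^2\ge\frac{y^2}4\bigl(|a_1|y-b_1\sqrt N|\bar s|\bigr)^2\ge\delta y^4 ,
\]
and \eqref{transv} holds again. Since \(\Phi_0\le2/\sqrt\omega\), we get \(\cL\Phi_0\ge\delta\omega^{\eta/2}\). By \eqref{Phisize}, \(\Phi\) is bounded, so once more \(\cL\Phi\ge\delta\omega^{(1+\eta)/2}\Phi\).

\emph{Case 3: \(\sqrt\omega z<\eta\) and \(|s|_2<\eta\).} We use \(|s|_q\), for which
\[
\partial_{ii}|s|_q=(q-1)|s_i|^{q-2}|s|_q^{1-q}\bigl(1-|s_i|^q/|s|_q^q\bigr).
\]
Let \(\mathcal I=\{i:|\bar s|\le\eta|s_i|\}\). The other indices carry little mass:
\[
\sum_{i\notin\mathcal I}|s_i|^q\le(\omega z/\eta)^q\le\sqrt\omega .
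\]
For \(i\in\mathcal I\) we have \(d_i=(a_1+O(\eta))s_i\) and \(d'_i=\rho_is_i\), with \(\rho_i=a_2+O(\eta)\). Since \(|s_i|<\eta\), for \(0\le u\le1\) we get
\[
(\partial_{ii}|\cdot|_q)(s+ud_i'e_i)=(q-1)|s_i|^{q-2}(1+u\rho_i)^{q-2}(1+O(\eta)).
\]
By Taylor's formula, \(\hat W^i\) and \(\hat M^i\) together contribute
\[
(q-1)|s_i|^q\Bigl[\frac{a_1^2}2+\hat\lambda\int_0^1(1-u)\rho_i^2(1+u\rho_i)^{q-2}du+O(\eta)\Bigr].
\]
For \(\rho>-1\), we have \(\int_0^1(1-u)\rho^2(1+u\rho)^{-1}du=(1+\rho)\ln(1+\rho)-\rho\). By \eqref{limits}, the bracket therefore equals \(h+O(\eta)+o(1)\). Sum over \(\mathcal I\) and use \(\Phi\le1+3\eta+o(1)\). For large \(N\) this gives
\begin{equation}\label{lowgen}
\cL\Phi\ge(2h-C\eta)\,\epsilon_N\Phi .
\end{equation}

Finally, \(\omega^{(1+\eta)/2}=(\ln N)^{-1+\eta^2}\) is of larger order than \(\epsilon_N\). So \eqref{lowgen} also holds in Cases 1 and 2 for large \(N\). Choose \(\eta\) with \(2h-C\eta\ge2h'\) and apply Lemma \ref{lemconvex}. The bounds \((\ln N)^{-2}|s|_1\le\Phi\le4|s|_1\) complete the proof.
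\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
Let \(t\to\infty\) in Lemmas \ref{lemup} and \ref{lemlow}. For every \(h'\in(0,h)\) and large \(N\), this gives \(2h'\epsilon_N\le\Lambda_N\le(2h+o(1))\epsilon_N\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmL}]
For large \(N\), take \(\tau=1.1\,h^{-1}\ln N\). Lemma \ref{lemlow} with \(h'=0.95\,h\) gives
\[
\hE|S_\tau(s)|_1\ge\tfrac14(\ln N)^{0.09}|s|_1\ge4|s|_1 ,
\]
and Lemma \ref{lemup} gives \(\chi(\tau)\le C(\ln N)^{9/2}\). For each of the finitely many remaining \(N\), Lemma \ref{lemexp} provides some \(\tau\) with \(\hE|S_\tau(s)|_1\ge4|s|_1\). Thus, for all \(N\ge2\),
\[
\tau\le C\ln N,\qquad \tau\chi(\tau)^2\le C(\ln N)^{10}.
\]
Apply Lemma \ref{lemcon} with the constant function \(\zeta\), and with \(\mu=0\), \(y=0\) and \(\Delta=\nu(\zeta-c_N)\). If the constant \(\delta\) of the theorem is small, then \(\zeta\le1\) and \(e^{\zeta\tau}\le2\). So \eqref{expand} holds, and \(K\le C(\ln N)^{10}\). Since \(|\Delta|\le2\nu\delta(\ln N)^{-20}\), the smallness condition of Lemma \ref{lemcon} also holds for small \(\delta\). We obtain a solution of \eqref{normal} with \(Y_0=0\) and \(\|Y\|_\infty\le C\delta(\ln N)^{-10}\).

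By Lemmas \ref{lemchar} and \ref{lemnormal}, this solution defines a regular Nash equilibrium with payoffs \(v(\zeta)\). Its consumption rates satisfy \(\ln(c/\zeta)=-A^{-1}\ln(\one+Y)\). The matrix \(A^{-1}\) is bounded on \(\ell^\infty\) uniformly in \(N\), so a last reduction of \(\delta\) gives the stated bound.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{APS} D. Abreu, D. Pearce and E. Stacchetti, Toward a theory of discounted repeated games with imperfect monitoring, \emph{Econometrica} 58 (1990).
\bibitem{BM} J. Barth\'elemy and M. Marx, Monetary policy switching and indeterminacy, \emph{Quant. Econ.} 10 (2019).
\bibitem{BWY} L. Bo, S. Wang and X. Yu, Mean field game of optimal relative investment with jump risk, \emph{Sci. China Math.} 67 (2024).
\bibitem{BH} P. Briand and Y. Hu, Stability of BSDEs with random terminal time and homogenization of semilinear elliptic PDEs, \emph{J. Funct. Anal.} 155 (1998).
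\bibitem{CR} P. Cardaliaguet and C. Rainer, An example of multiple mean field limits in ergodic differential games, arXiv:1907.09785.
\bibitem{CJ} K. J. Choi and J. Jeon, Consumption inertia, peer comparisons, and downside risk, arXiv:2610.16019.
\bibitem{ET} G.-E. Espinosa and N. Touzi, Optimal investment under relative performance concerns, \emph{Math. Finance} 25 (2015).
\bibitem{Fischer} M. Fischer, On the connection between symmetric \(N\)-player games and mean field games, \emph{Ann. Appl. Probab.} 27 (2017).
\bibitem{FdR} C. Frei and G. dos Reis, A financial market with interacting investors: does an equilibrium exist?, \emph{Math. Financ. Econ.} 4 (2011).
\bibitem{Fu} G. Fu, Mean field portfolio games with consumption, \emph{Math. Financ. Econ.} 17 (2023).
\bibitem{FH} G. Fu and U. Horst, Mean field portfolio games with Epstein--Zin preferences, arXiv:2505.07231.
\bibitem{FLM} D. Fudenberg, D. Levine and E. Maskin, The folk theorem with imperfect public information, \emph{Econometrica} 62 (1994).
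\bibitem{Graves} L. M. Graves, Some mapping theorems, \emph{Duke Math. J.} 17 (1950).
\bibitem{JLWZ} Y. Jiang, F. Li, Y. Wei and Z. Zheng, Mean field and N-agent games for optimal relative consumption-investment with jump risk and common noise, arXiv:2607.20845.
\bibitem{Lacker} D. Lacker, A general characterization of the mean field limit for stochastic differential games, \emph{Probab. Theory Related Fields} 165 (2016).
\bibitem{LS} D. Lacker and A. Soret, Many-player games of optimal consumption and investment under relative performance criteria, \emph{Math. Financ. Econ.} 14 (2020).
\bibitem{LZ} D. Lacker and T. Zariphopoulou, Mean field and \(n\)-agent games for optimal investment under relative performance criteria, \emph{Math. Finance} 29 (2019).
\bibitem{Merton} R. C. Merton, Optimum consumption and portfolio rules in a continuous-time model, \emph{J. Econom. Theory} 3 (1971).
\bibitem{Protasov} V. Yu. Protasov, The generalized joint spectral radius. A geometric approach, \emph{Izv. Math.} 61 (1997).
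\bibitem{Sannikov} Y. Sannikov, Games with imperfectly observable actions in continuous time, \emph{Econometrica} 75 (2007).
\bibitem{Tevzadze} R. Tevzadze, Solvability of backward stochastic differential equations with quadratic growth, \emph{Stochastic Process. Appl.} 118 (2008).
\bibitem{Erg} \emph{The convergence problem for ergodic mean field games}, preprint, arXiv:2612.23040.
\end{thebibliography}

\end{document}
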